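\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal Communication for Linear Speedup under Heavy-Tailed Noise\\
via Variable-Rank Subspace Normalized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized subspace normalized SGD (RS-NSGD) compresses gradients by having every
worker report the same number of random projections. We ask how little $n$ workers
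can report while remaining $n$ times faster than one worker, when the noise has only
a bounded $p$-th moment, $1<p\le2$. For smooth nonconvex objectives on $\R^d$, the
answer is
\[
\Theta\Bigl(1+\frac{d}{(n\log n)^{2/p-1}}\Bigr)
\]
bits per worker, on average, for each of the $L\Delta/\epsilon^2$ iterations. This
holds for large $n$ with $n\log n\le(\sigma/\epsilon)^{p/(p-1)}$, once $d$ exceeds a
polylogarithmic threshold. Heavier tails therefore allow more compression. The upper
bound comes from a variable-rank version of RS-NSGD that favors the workers holding
the most outliers, and it replaces $d$ by the effective rank of the smoothness
matrix. The lower bound covers all interactive randomized protocols and matches the
upper bound, including the power of $\log n$. Protocols with predetermined message
lengths need $\Omega(d)$ bits for every $p$.
\end{abstract}

\section{Introduction}
Suppose that $n$ workers, each able to sample from a distribution $\mathcal D$,
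cooperate to find an $\epsilon$-stationary point of
\begin{equation}\label{eq:problem}
F(x)=\E_{\xi\sim\mathcal D}[f(x,\xi)],\qquad x\in\R^d .
\end{equation}
The objective is $L$-smooth and nonconvex, its initial gap is at most $\Delta$, and
the gradient noise has $p$-th moment at most $\sigma^p$. Put
\[
q\coloneqq\frac{p}{p-1},\qquad T_0\coloneqq\frac{L\Delta}{\epsilon^2},\qquad
S\coloneqq\Bigl(\frac{\sigma}{\epsilon}\Bigr)^{q}.
\]
Normalized SGD (NSGD) solves this problem in $O(T_0)$ iterations with minibatches of
size $O(S)$ \cite{huebler}, which is the optimal sample complexity in high dimension
\cite{zhang20,liuzhou}. If the minibatch is divided among the workers, each evaluates
$O(T_0S/n)$ gradients. We call this a \emph{linear speedup}. Its price is that every
worker sends $d$ numbers per iteration.

Omiya, Poirion and Takeda \cite{omiya} introduced RS-NSGD,
\[
x_{k+1}=x_k-\eta\,\frac{P_kP_k^\top g_k}{\|P_k^\top g_k\|},
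\]
where $g_k$ is a minibatch gradient and $P_k\in\R^{d\times r}$ is a scaled Haar
matrix. One of their motivations is to reduce this price. Let $\rho$ be the effective
rank of the smoothness matrix. If each worker sends the projection of its local
average, their Theorem~5.4 gives a linear speedup with $r=\lceil\rho\rceil$ and a
total of $O(T_0n\rho)$ transmitted numbers. A smaller $r$ increases their iteration
bound proportionally, so this total does not improve. It also does not depend on $p$.

This paper asks whether the tail index should affect the number of directions a
worker reports. We show that it should, and we determine the optimal number.

\begin{table}[t]
\centering
\caption{Total communication at linear speedup, for large $n$ with $n\log n\le S$.
The lower bounds are for the worst smoothness matrix of effective rank $\rho$; see
Corollary~\ref{cor:speedup} for the conditions.}
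\label{tab}
\begin{tabular}{lllc}
\toprule
Method & & Message lengths & Communication\\
\midrule
NSGD & \cite{huebler} & fixed & $O(T_0nd)$ reals\\
RS-NSGD & \cite{omiya} & fixed & $O(T_0n\rho)$ reals\\
\textbf{Lower bound} & \textbf{(this work)} & fixed & $\Omega(T_0n\rho)$ bits\\
\midrule
\textbf{VRS-NSGD, plain} & \textbf{(this work)} & variable &
$O\bigl(T_0n\,[1+\rho\,n^{1-2/p}]\bigr)$ bits\\
\textbf{VRS-NSGD, tilted} & \textbf{(this work)} & variable &
$O\bigl(T_0n\,[1+\rho\,(n\log n)^{1-2/p}]\bigr)$ bits\\
\textbf{Lower bound} & \textbf{(this work)} & arbitrary &
$\Omega\bigl(T_0n\,[1+\rho\,(n\log n)^{1-2/p}]\bigr)$ bits\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A variable-rank method (VRS-NSGD).}
In rank one, an RS-NSGD direction is specified by a single sign. We let each worker
send a number of such signs proportional to the norm of its local vector. The
compression error then depends only on the \emph{first} moment of that vector. At
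linear speedup, a local average has expected error of order $\epsilon n^{1/q}$, which
is below $\epsilon\sqrt n$ when $p<2$. This saves a factor $n^{2/p-1}$.

Local averages are not the best vectors to send, however. Among many workers, a few
receive unusually many outliers, and these workers know more about the tail than the
others do. We exploit this by multiplying each sample by a weight that grows with the
outliers among the worker's \emph{other} samples. After division by one common scalar,
the mean is unchanged and the worst-case first moment is smaller. This saves a further
factor $(\log n)^{2/p-1}$.

\paragraph{A matching lower bound.}
We construct an objective that forces $\Theta(T_0)$ distributed estimation problems to
be solved one after another. The workers may take local steps, see full stochastic
gradients, and encode their messages in any way.

Table~\ref{tab} compares the rates. The contributions are the following.
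\begin{itemize}
\item \textbf{An upper bound below that of RS-NSGD.}
For $p<2$, VRS-NSGD keeps the linear speedup while the dimension-dependent part of its
total communication is sublinear in $n$ (Theorem~\ref{thm:upper}). For example, at
$p=4/3$ it sends $O(n+\rho\sqrt{n/\log n})$ bits per iteration, in place of $n\rho$
reals.
\item \textbf{Optimality, including the logarithm.}
Theorem~\ref{thm:lower} matches this bound up to constants and shows that variable
message lengths are necessary. It also determines how communication falls when the
workers are given more time (Corollary~\ref{cor:tradeoff}).
\end{itemize}
To our knowledge, these are the first matching bounds on the number of bits needed
for \eqref{eq:problem} with infinite-variance noise. Appendix~\ref{app:related}
discusses earlier work and the ideas we borrow from it.

\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean or operator norm. For a random vector $U$, we write
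$\|U\|_a=(\E\|U\|^a)^{1/a}$. For $t\ge0$, $\rd(t)\in\{\lfloor t\rfloor,\lceil
t\rceil\}$ is an independent random rounding with mean $t$; its variance is at most
$t$. Writing an integer $m\ge0$ in unary takes $m+1$ bits. We set $u/\|u\|=0$ when
$u=0$. Logarithms are natural, and asymptotic notation may hide constants depending
on $p$.

\section{Preliminaries}
\subsection{Communication Complexity}
We use the blackboard model with shared and private randomness. A \emph{protocol} is a
sequence of events of two kinds.
\begin{itemize}
\item In a \emph{step}, every worker chooses its own point $x$ and privately receives
$\nabla f(x,\xi)$ for a fresh independent sample $\xi$.
\item In a \emph{write}, one worker appends a bit to a board that all can read.
\end{itemize}
Points and bits may depend on everything the worker knows. The board and the shared
seed determine which event comes next and who writes. A protocol is
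\emph{fixed-length} if the shared seed alone determines this. At the end, worker~1
outputs a point $\hat x$.

A protocol \emph{solves} a class of problems if $\E\|\nabla F(\hat x)\|\le\epsilon$ on
every instance. Its \emph{cost} is the supremum over instances of the expected number
of bits written. In a server architecture, this is the total uplink traffic when the
server relays what it receives.

\subsection{Haar Random Subspaces}
Let $P=\sqrt{d/r}\,Q$, where $Q\in\R^{d\times r}$ is a uniformly random orthonormal
frame. By \cite[Proposition~5.1]{omiya}, there is $\tau=\tau(d,r)\in[1/\sqrt2,1]$ with
\begin{equation}\label{eq:tau}
\E\|P^\top a\|=\tau\|a\|\qquad\text{for all }a\in\R^d .
\end{equation}
We also use the following standard estimate, proved in Appendix~\ref{app:upper}.

\begin{lemma}\label{lem:haar}
For every positive semidefinite $\LL$, we have
$\E\|P^\top\LL P\|\le9(\|\LL\|+\tr(\LL)/r)$.
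\end{lemma}

\subsection{Problem Class and Assumptions}
Fix $x_0\in\R^d$, $\Delta,\sigma>0$, $p\in(1,2]$, and a nonzero positive semidefinite
matrix $\LL$. Let $L=\|\LL\|$ and $r_{\rm eff}=\tr(\LL)/L$. As in \cite{omiya}, the
problem class is defined by three conditions.

\begin{assumption}[Initial gap]\label{ass:gap}
$F(x_0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Matrix smoothness]\label{ass:smooth}
$\nabla F$ is $L$-Lipschitz, and
$F(x+h)\le F(x)+\langle\nabla F(x),h\rangle+\frac12h^\top\LL h$ for all $x,h$.
\end{assumption}
\begin{assumption}[Unbiasedness and bounded $p$-th central moment]\label{ass:noise}
For all $x$, $\E\nabla f(x,\xi)=\nabla F(x)$ and
$\|\nabla f(x,\xi)-\nabla F(x)\|_p\le\sigma$.
\end{assumption}
The choice $\LL=LI_d$ gives the usual $L$-smooth class, with $r_{\rm eff}=d$.

\section{Variable-Rank Subspace Optimization}
Algorithm~\ref{alg} is the general scheme. Worker $i$ reports on the $m_i$ directions
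$P_kz_{i,1},\dots,P_kz_{i,m_i}$, where $m_i$ depends on its data and may be zero. We
give two constructions of the local vectors $V_i$ at a point $x$. Each comes with a
parameter $\lambda\in[1,b]$ that enters the analysis.

\begin{algorithm}[t]
\caption{Variable-Rank Subspace Normalized SGD (VRS-NSGD)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, stepsize $\eta$, local batch size $b$, dimension $r$, resolution
$\delta$, horizon $T$
\FOR{$k=0,\dots,T-1$}
\STATE Each worker $i$ forms a local vector $V_i$ from fresh samples at $x_k$.
\STATE The shared seed gives a fresh Haar matrix $P_k\in\R^{d\times r}$ and i.i.d.\
$z_{i,t}\sim\mathcal N(0,I_r)$.
\STATE Worker $i$ sets $y_i=P_k^\top V_i$ and writes $m_i=\rd(\|y_i\|/\delta)$ in unary.
\STATE Worker $i$ writes the signs $\sgn\langle z_{i,t},y_i\rangle$ for
$t=1,\dots,m_i$.
\STATE $u_k\gets\sum_{i=1}^n\sum_{t=1}^{m_i}\sgn\langle z_{i,t},y_i\rangle\,z_{i,t}$
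\quad and\quad $x_{k+1}\gets x_k-\eta P_ku_k/\|u_k\|$.
\ENDFOR
\STATE Output $\hat x$ chosen uniformly from $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Plain local vectors.}
$V_i$ is the average of $b$ stochastic gradients, and $\lambda\coloneqq1$. This
construction is available for all $n$ and $p$.

\paragraph{Tilted local vectors.}
For $p<2$, define
\[
\bar p\coloneqq\min\Bigl\{2,\frac1{2-p}\Bigr\}>p,\qquad
\beta\coloneqq\frac1p-\frac1{\bar p},\qquad
n_0\coloneqq\max\{e^{2/\beta},112^{q}\}.
\]
Assume $n\ge n_0$, and set
\[
\lambda\coloneqq\min\Bigl\{b,\frac\beta2\log n\Bigr\},\qquad
\theta\coloneqq2\sigma(b/\lambda)^{1/p},\qquad
\bar\theta\coloneqq2\sigma(b\sqrt n)^{1/p}.
\]
A \emph{pair} consists of two independent stochastic gradients $X,X'$ at $x$. To each
pair we associate
\[
D=\|X-X'\|,\qquad w=\max\{1,D/\theta\}^{2-p},\qquad Y=X\,\mathbf 1\{D\le\bar\theta\}.
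\]
First, worker $i$ draws $b-1$ pairs and writes $I_i=\rd(e^{-\lambda}\prod_l w_l)$ in
unary. Everyone computes
\[
\hat Z=\max\Bigl\{1,\frac{e^\lambda}{n}\sum_{i=1}^nI_i\Bigr\},
\]
which estimates $Z\coloneqq(\E w)^{b-1}$. Worker $i$ then draws $b$ new pairs and sets
\begin{equation}\label{eq:V}
V_i=\frac{A_i}{\hat Z}+B_i,\qquad
A_i=\frac1b\sum_{j=1}^b\Bigl(\prod_{l\ne j}w_l\Bigr)Y_j,\qquad
B_i=\frac1b\sum_{j=1}^b(X_j-Y_j).
\end{equation}

The weight of $Y_j$ is independent of $Y_j$, so $A_i/Z+B_i$ is unbiased. To see why
it is cheap to transmit, write
\[
A_i=\Bigl(\prod_{l=1}^bw_l\Bigr)\cdot\frac1b\sum_{j=1}^b\frac{Y_j}{w_j}.
\]
The first factor shifts the communication toward batches that look as if they had been
importance-sampled with density proportional to $w$. Under that law, the second factor
has small variance. The very largest samples are too rare to be reweighted safely, so
they enter $B_i$ unweighted.

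\section{Convergence Results for VRS-NSGD}
The proofs for this section are in Appendix~\ref{app:upper}. For either construction,
let
\[
\nu\coloneqq\sigma\,b^{-1/q}\lambda^{1/2-1/p}.
\]
The next proposition shows that tilting reduces the bound on the size of a local
vector, while the average over all workers keeps the usual error rate.

\begin{proposition}\label{prop:local}
Let $\mu=\nabla F(x)$. Either construction uses at most $4b$ steps and, in expectation,
at most $2n$ bits. Moreover,
\[
\E\|V_i\|\le7\|\mu\|+13\nu,\qquad
\E\Bigl\|\frac1n\sum_{i=1}^nV_i-\mu\Bigr\|\le\frac{\|\mu\|}8+\frac{26\sigma}{(nb)^{1/q}} .
\]
\end{proposition}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:gap}--\ref{ass:noise} hold, let $T_0\ge1$, and let $b$ be a
positive integer with $nb\ge416^qS$. Run Algorithm~\ref{alg} with either construction
and
\[
r=\lceil r_{\rm eff}\rceil,\qquad \eta=\frac{\tau\epsilon}{72L},\qquad
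T=\lceil1152\,T_0\rceil,\qquad \delta=\frac{n\epsilon^2}{10^4\,r(\nu+\epsilon)} .
\]
Then $\E\|\nabla F(\hat x)\|\le\epsilon$, the number of steps is at most $4bT$, and the
expected number of bits is at most
\[
C\,\frac{\Delta}{\epsilon^2}
\Bigl[n\|\LL\|+\tr(\LL)\Bigl(1+\frac{\nu^2}{\epsilon^2}\Bigr)\Bigr]
\]
for an absolute constant $C$.
\end{theorem}

Use the tilted construction when it is available and the plain one otherwise. Then
$\nu=\Theta(\nu_*)$, where
\begin{equation}\label{eq:nustar}
\nu_*^2\coloneqq\frac{\sigma^2}{b}\,\max\Bigl\{1,\frac{b}{\log(en)}\Bigr\}^{2/p-1}.
\end{equation}
When $b\le\log(en)$, this equals $\sigma^2/b$, the value for bounded-variance noise.

At linear speedup, $b=\Theta(S/n)$. If also $n\log n\le S$, the theorem gives
\[
O\Bigl(\frac{n\Delta}{\epsilon^2}
\Bigl[\|\LL\|+\frac{\tr(\LL)}{(n\log n)^{2/p-1}}\Bigr]\Bigr)\ \text{bits},
\qquad\text{against}\qquad
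O\Bigl(\frac{n\Delta}{\epsilon^2}\tr(\LL)\Bigr)\ \text{reals for RS-NSGD}.
\]
The threshold $n_0$ is large, so the logarithmic gain is an asymptotic statement. The
polynomial gain needs only plain local vectors and holds for every $n\le S$.

\section{Lower Bounds for Arbitrary Protocols}
The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $p$, with the following property. Let
$\rho\in\{1,\dots,d\}$, let $L_\rho$ be the $\rho$-th largest eigenvalue of $\LL$, and
put $T_\rho=L_\rho\Delta/\epsilon^2$. Let $b\ge1$, and assume
\[
T_\rho\ge C,\qquad \rho\ge C\log^2(nbT_\rho).
\]
Suppose that a protocol with at most $bT_\rho$ steps and cost $\mathcal C$ solves the
class defined by Assumptions~\ref{ass:gap}--\ref{ass:noise}.
\begin{enumerate}
\item[(a)] If $\nu_*\ge C\epsilon$, then
$\mathcal C\ge c\,T_\rho\,\rho\,\nu_*^2/\epsilon^2$.
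\item[(b)] If $S\ge Cb\sqrt n$, then $\mathcal C\ge c\,T_\rho\,S/b$.
\item[(c)] If $S\ge Cb\sqrt n$ and the protocol is fixed-length, then
$\mathcal C\ge c\,T_\rho\,\rho\,S/b$.
\end{enumerate}
\end{theorem}

For the rest of this section, let $\LL$ be $L$ times an orthogonal projection of rank
$\rho$, so that $r_{\rm eff}=\rho$ and $T_\rho=T_0$. The case $\rho=d$ is the usual
$L$-smooth class. Theorem~\ref{thm:upper} depends on $\LL$ only through its norm and
trace, so the corollaries also give the worst case over all matrices with norm $L$ and
effective rank $\rho$.

\subsection{Linear Speedup}
\begin{corollary}\label{cor:speedup}
Fix $p\in(1,2]$ and a sufficiently large constant $A$. There is $C=C(p,A)$ such that,
whenever $C\le n\le S$, $T_0\ge C$ and $\rho\ge C\log^2(ST_0)$, the least cost of
solving the class in $AT_0S/n$ steps is
\[
\Theta\Bigl(T_0\,n\Bigl[1+\frac{\rho}{\min\{n\log n,\,S\}^{2/p-1}}\Bigr]\Bigr).
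\]
Every fixed-length protocol that does so has cost $\Omega(T_0n\rho)$. The constants
depend only on $p$ and $A$.
\end{corollary}
\begin{proof}
For $b=\Theta(S/n)$, equation \eqref{eq:nustar} gives
\[
\nu_*^2/\epsilon^2=\Theta\bigl(n\min\{n\log n,S\}^{1-2/p}\bigr),
\]
which exceeds any given constant when $n$ is large. For the upper bound, apply
Theorem~\ref{thm:upper} with $b=\lceil416^qS/n\rceil$. For the lower bounds, apply
Theorem~\ref{thm:lower} with $b=AS/n$. All three parts apply, since
$S/(b\sqrt n)=\sqrt n/A$ is large.
\end{proof}

At $p=2$, the cost is $\Theta(T_0n\rho)$, so variable message lengths do not reduce
the order of communication below that of RS-NSGD. For $p<2$, the cost per worker falls
as workers are added, until it reaches a constant number of bits per iteration.

\subsection{Trading Time for Communication}
\begin{corollary}\label{cor:tradeoff}
There is $C=C(p)$ such that, if
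\[
T_0\ge C,\qquad b\ge C(1+S/n),\qquad \nu_*\ge C\epsilon,\qquad
\rho\ge\max\{n,C\log^2(nbT_0)\},
\]
then the least cost of solving the class in $bT_0$ steps is
$\Theta(T_0\,\rho\,\nu_*^2/\epsilon^2)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with batch size $\lfloor b/4612\rfloor$, which changes
$\nu_*$ by a constant factor. The term $nT_0$ is absorbed because $\rho\ge n$. The
lower bound is Theorem~\ref{thm:lower}(a).
\end{proof}
In this range, communication decreases like $1/b$ until $b$ reaches $\log n$, and like
$b^{-2/q}$ afterwards.

\section{Conclusion}
Under heavy-tailed noise, workers should not all report the same number of random
directions. Letting the number depend on the data, and favoring workers with many
outliers, saves a factor of up to $(n\log n)^{2/p-1}$ at linear speedup, and no
protocol saves more. The results are theoretical, and we have not optimized the
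constants. They assume a common data distribution, known problem parameters, and a
broadcast channel. Two questions remain open: whether the same rate is attainable
without knowing $p$, and what the exact rate is for each individual smoothness matrix
with a decaying spectrum.

\appendix
\section{Related Work}\label{app:related}
\subsection{Random Subspaces and Compression under Heavy Tails}
Haar subspace descent was developed in \cite{kozak} and analyzed as a compressor under
bounded variance in \cite{flynn}. The closest work is \cite{omiya}, from which we take
the problem class, the normalized subspace update and \eqref{eq:tau}. Our descent
argument follows \cite{huebler,omiya}. Sketching \cite{safl} and coordinate signs
\cite{kornilov} have also been analyzed under heavy tails, with messages of a fixed
size. See \cite{sadiev} for a recent account of heavy tails and of compression. The
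near-optimal communication bounds of \cite{wang} count rounds on a network, not bits.

\subsection{Unequal Sampling}
Variable-length gradient codes \cite{qsgd}, norm-proportional sampling of examples
\cite{zhao} or clients \cite{client}, and estimation from Gaussian signs \cite{plan}
are established techniques. Our encoder combines them. That $n$ independent candidates
can emulate a change of measure of relative entropy about $\log n$ is known from
importance sampling \cite{chatterjee}. The new part of our upper bound is the estimator
\eqref{eq:V}, which uses this principle across workers without losing the optimal
statistical rate.

\subsection{Lower Bounds}
The bit complexity of Gaussian mean estimation is studied in
\cite{zdjw,braverman,barnes}. Step~1 in the proof of Lemma~\ref{lem:guess} combines the
Fisher information argument of \cite{barnes} with the logarithmic Sobolev inequality,
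used as in \cite{aras}. Step~2 extends it to private guesses by all workers, which is
needed to allow local steps. Earlier lower bounds for compressed nonconvex optimization
\cite{huang,tyurin} assume bounded variance and specific classes of compressors.

Chains of hidden parameters with Bernoulli noise come from \cite{carmon,arjevani}. Gates
that open only after an estimation or search problem is solved appear in
\cite{xia,zhou}, and recursive constructions give first-order lower bounds even in
fixed dimension \cite{fixeddim}. We give our own short recursion because we need the
oracle to depend linearly on each hidden vector until that vector is found.

\section{Missing Proofs for VRS-NSGD}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:haar}]
Let $\Gamma\in\R^{d\times r}$ be standard Gaussian. In the polar decomposition
$\Gamma=Q(\Gamma^\top\Gamma)^{1/2}$, the two factors are independent and $Q$ is uniform.
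By symmetry, $\E(\Gamma^\top\Gamma)^{1/2}=aI_r$ with $a=\E\sqrt\omega$, where $\omega$
is a uniformly chosen eigenvalue of $\Gamma^\top\Gamma$. We have $\E\omega=d$ and
$\E\omega^2=d(d+r+1)\le3d^2$. H\"older's inequality gives
$a^2\ge(\E\omega)^3/\E\omega^2\ge d/3$. Since $aQ=\E[\Gamma\mid Q]$, Jensen's inequality
yields
\[
\E\|P^\top\LL P\|=\frac dr\,\E\|\LL^{1/2}Q\|^2\le\frac3r\,\E\|\LL^{1/2}\Gamma\|^2 .
\]
The Chevet--Gordon inequality \cite[Proposition~10.1]{hmt} gives
$\E\|\LL^{1/2}\Gamma\|\le\sqrt{\tr\LL}+\sqrt{r\|\LL\|}$. By the Gaussian Poincar\'e
inequality, this norm has variance at most $\|\LL\|$. Its second moment is therefore at
most $3(\tr\LL+r\|\LL\|)$.
\end{proof}

\begin{lemma}\label{lem:moment}
If $U_1,\dots,U_N$ are i.i.d.\ random vectors and $a\in[1,2]$, then
\[
\Bigl\|\frac1N\sum_{j=1}^NU_j-\E U_1\Bigr\|_a\le2N^{1/a-1}\|U_1\|_a .
\]
\end{lemma}
\begin{proof}
By symmetrization, $\|\sum_j(U_j-\E U_j)\|_a\le2\|\sum_j\varepsilon_jU_j\|_a$ for
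independent random signs $\varepsilon_j$. Conditionally on the $U_j$,
\[
\E_\varepsilon\Bigl\|\sum_j\varepsilon_jU_j\Bigr\|^a
\le\Bigl(\sum_j\|U_j\|^2\Bigr)^{a/2}\le\sum_j\|U_j\|^a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Put $\sigma_b=\sigma b^{-1/q}$. For the plain construction, $\nu=\sigma_b$, and both
bounds follow from Lemma~\ref{lem:moment} applied to the centered gradients with $a=p$.
Consider now the tilted construction. The definitions give
\[
1\le\lambda\le e^\lambda\le n^{\beta/2},\qquad
\frac1{\bar p}-1=-\frac1q-\beta,\qquad
\beta\le\frac1p-(2-p)\le\frac1q .
\]
In particular, $\sigma_bn^{-1/(2q)}\le\sigma_b\lambda^{-1/2}\le\nu\le\sigma_b$.

\paragraph{Step 1: moments of one pair.}
Let $\zeta=X-\mu$ and $\zeta'=X'-\mu$. Since $\|D\|_p\le2\sigma$, we have
$\E(D/\theta)^p\le\lambda/b\le1$ and $\PP(D>\bar\theta)\le1/(b\sqrt n)$. Because
$(2-p)\bar p\le1$, and hence $(2-p)(\bar p-1)\le p-1$,
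\begin{equation}\label{eq:w}
1\le\E w\le\E w^{\bar p}\le1+\lambda/b,\qquad
0\le w^{\bar p-1}-1\le(D/\theta)^{p-1}.
\end{equation}
H\"older's inequality gives
$\E[\|\zeta\|\mathbf 1\{D>\bar\theta\}]\le\sigma_bn^{-1/(2q)}\le\nu$. As $\E\zeta=0$,
it follows that
\begin{equation}\label{eq:tail}
\|\E Y\|\le\|\mu\|+\nu,\qquad \E\|X-Y\|\le\|\mu\|+\nu .
\end{equation}
Expanding $D^2=\|\zeta-\zeta'\|^2$ shows that
\begin{equation}\label{eq:pair}
\|\zeta\|^2\le D^2+2\|\zeta\|\|\zeta'\|,
\qquad\text{where}\quad\E\bigl[\|\zeta\|\|\zeta'\|\bigr]\le\sigma^2 .
\end{equation}
We have $D^2/w\le\theta^{2-p}D^p$, so $\E[D^2/w]\le4\sigma^2(b/\lambda)^{2/p-1}=4b\nu^2$.
Also $\sigma^2\le b\nu^2$. Finally,
\[
\|D\mathbf 1\{D\le\bar\theta\}\|_{\bar p}
\le\bar\theta^{\,1-p/\bar p}(2\sigma)^{p/\bar p}=2\sigma(b\sqrt n)^\beta .
\]
Combining these facts with \eqref{eq:pair} and its square root gives
\begin{equation}\label{eq:Y}
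\E\bigl[\|Y\|^2/w\bigr]\le2\|\mu\|^2+12b\nu^2,\qquad
\|Y\|_{\bar p}\le\|\mu\|+4\sigma(b\sqrt n)^\beta .
\end{equation}

\paragraph{Step 2: change of measure.}
Let $\bar U=\frac1b\sum_jY_j/w_j$, so that $A_i=(\prod_lw_l)\bar U$. For
$a\in\{1,\bar p\}$, let $\E_a$ denote expectation when the $b$ pairs are independent,
each with density $w^a/\E w^a$ relative to its original law. Then
\begin{equation}\label{eq:tilt}
\E\|A_i\|^a=(\E w^a)^b\;\E_a\|\bar U\|^a .
\end{equation}

Under $\E_1$, each $Y_j/w_j$ has mean $\E Y/\E w$ and second moment
$\E[\|Y\|^2/w]/\E w$. Using $\E w\le2$, \eqref{eq:tail} and \eqref{eq:Y}, we get
\begin{equation}\label{eq:A1}
\frac{\E\|A_i\|}{Z}=\E w\cdot\E_1\|\bar U\|
\le\|\E Y\|+\sqrt{\frac{\E w\;\E[\|Y\|^2/w]}{b}}\le3\|\mu\|+6\nu .
\end{equation}

Under $\E_{\bar p}$, each $Y_j/w_j$ has $L^{\bar p}$ norm at most $\|Y\|_{\bar p}$. By
\eqref{eq:w} and H\"older's inequality, its mean has norm at most
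\[
\|\E[w^{\bar p-1}Y]\|\le\|\E Y\|+(\lambda/b)^{1/q}(\|\mu\|+\sigma)
\le2\|\mu\|+2\sigma_bn^{\beta/2}.
\]
By \eqref{eq:Y}, $2b^{1/\bar p-1}\|Y\|_{\bar p}\le2\|\mu\|+8\sigma_bn^{\beta/2}$.
Lemma~\ref{lem:moment} under $\E_{\bar p}$ and \eqref{eq:tilt} now give
\begin{equation}\label{eq:Ap}
\|A_i\|_{\bar p}\le e^\lambda\bigl(4\|\mu\|+10\sigma_bn^{\beta/2}\bigr)
\le n^\beta(4\|\mu\|+10\sigma_b).
\end{equation}

\paragraph{Step 3: the normalizing constant.}
By \eqref{eq:w}, $\E I_i=e^{-\lambda}Z\le1$ and $\|I_i\|_{\bar p}\le2$. The first fact
bounds the expected number of bits by $2n$. Since $Z\ge1$ and $\hat Z\ge1$,
Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:Z}
\E\Bigl|\frac Z{\hat Z}-1\Bigr|\le\E|\hat Z-Z|\le4e^\lambda n^{-1/q-\beta}
\le4n^{-1/q}\le1 .
\end{equation}

\paragraph{Step 4: conclusion.}
The estimate $\hat Z$ is independent of $A_i$. By \eqref{eq:tail}, \eqref{eq:A1} and
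\eqref{eq:Z},
\[
\E\|V_i\|\le2(3\|\mu\|+6\nu)+\|\mu\|+\nu=7\|\mu\|+13\nu .
\]
Let $\bar V,\bar A,\bar B$ be the averages over workers. Since $\E\bar A=Z\,\E Y$ and
$\E\bar B=\mu-\E Y$,
\[
\bar V-\mu=\frac{\bar A-\E\bar A}{\hat Z}+\Bigl(\frac Z{\hat Z}-1\Bigr)\E Y
+(\bar B-\E\bar B).
\]
By Lemma~\ref{lem:moment} and \eqref{eq:Ap}, the first term has expected norm at most
$n^{-1/q}(8\|\mu\|+20\sigma_b)$. By \eqref{eq:tail} and \eqref{eq:Z}, the second
contributes at most $4n^{-1/q}(\|\mu\|+\sigma_b)$. The third is a centered average of
$nb$ i.i.d.\ vectors of $L^p$ norm at most $\|\mu\|+\sigma$, so it contributes at most
$2n^{-1/q}(\|\mu\|+\sigma_b)$. The total is $n^{-1/q}(14\|\mu\|+26\sigma_b)$, and
$14n^{-1/q}\le1/8$ because $n\ge112^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the history before iteration $k$. Write $\mu=\nabla F(x_k)$,
$\bar y=\frac1n\sum_iy_i$ and $\hat y=\sqrt{\pi/2}\,(\delta/n)\,u_k$.

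Given $y_i\neq0$, each vector $\sgn\langle z_{i,t},y_i\rangle z_{i,t}$ has mean
$\sqrt{2/\pi}\,y_i/\|y_i\|$ and second moment $r$. The contribution of worker $i$ to
$u_k$ therefore has mean $\sqrt{2/\pi}\,y_i/\delta$ and total variance
\[
\Bigl(r-\frac2\pi\Bigr)\E m_i+\frac2\pi\operatorname{Var}(m_i)\le\frac{r\|y_i\|}{\delta}.
\]
If $y_i=0$, the contribution is zero. The contributions are independent given
$y_1,\dots,y_n$. By \eqref{eq:tau}, Proposition~\ref{prop:local} and the choice of
$\delta$,
\[
\E\|\hat y-\bar y\|^2\le\frac{\pi r\delta}{2n}\,\tau(7\|\mu\|+13\nu)
\le\frac{13\pi\tau}{2\cdot10^4}\,\epsilon(\|\mu\|+\epsilon)
\le\Bigl(\frac{\tau(\|\mu\|+\epsilon)}{16}\Bigr)^2 .
\]
The last inequality uses $\tau\ge1/\sqrt2$. Since $nb\ge416^qS$, we also have
$\E\|\bar y-P_k^\top\mu\|\le\tau(\|\mu\|/8+\epsilon/16)$. Hence
\[
\E\|\hat y-P_k^\top\mu\|\le\tau(\|\mu\|/4+\epsilon/8).
\]
For all vectors $a$ and $c$, including $c=0$, one has
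$\langle a,c/\|c\|\rangle\ge\|a\|-2\|a-c\|$. Taking $a=P_k^\top\mu$ and $c=\hat y$ gives
\[
\E\Bigl\langle\mu,\frac{P_ku_k}{\|u_k\|}\Bigr\rangle
\ge\tau\Bigl(\frac{\|\mu\|}2-\frac\epsilon4\Bigr).
\]
Since $r\ge r_{\rm eff}$, Lemma~\ref{lem:haar} gives $\E\|P_k^\top\LL P_k\|\le18L$. By
Assumption~\ref{ass:smooth},
\[
\E F(x_{k+1})\le F(x_k)-\eta\tau\Bigl(\frac{\|\mu\|}2-\frac\epsilon4\Bigr)+9L\eta^2 .
\]
The iterates stay in a deterministic bounded set, so we may take full expectations and
sum over $k$. This yields
\begin{equation}\label{eq:avg}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla F(x_k)\|
\le\frac\epsilon2+\frac{2\Delta}{\tau\eta T}+\frac{18L\eta}{\tau}\le\epsilon .
\end{equation}

In one iteration, the workers write $\sum_i(2m_i+1)$ bits in addition to those counted
in Proposition~\ref{prop:local}. Moreover,
$\E m_i\le(7\E\|\nabla F(x_k)\|+13\nu)/\delta$. By \eqref{eq:avg}, the expected total is
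at most
\[
3nT+\frac{2nT}{\delta}(7\epsilon+13\nu)
\le3nT+26\cdot10^4\,rT\Bigl(1+\frac\nu\epsilon\Bigr)^2 .
\]
The bounds $T\le1153\,T_0$ and $r\le2r_{\rm eff}$ complete the proof.
\end{proof}

\section{Missing Proofs for the Lower Bounds}\label{app:lower}
\subsection{One Estimation Problem}
For $v\sim\mathcal N(0,I_m/m)$ and any fixed $y\in\R^m$,
\begin{equation}\label{eq:ball}
\PP(\|v\|>2)\le e^{-m/2},\qquad
\PP(\|v-y\|\le1/4)\le\Bigl(\frac m{2\pi}\Bigr)^{m/2}\Bigl(\frac{2\pi e}{16m}\Bigr)^{m/2}
\le e^{-m/2}.
\end{equation}
The first bound is Gaussian concentration. The second multiplies the maximal density by
a bound on the volume of the ball.

\begin{lemma}\label{lem:guess}
There is an absolute $c_1\in(0,1)$ with the following property. Let
$v\sim\mathcal N(0,I_m/m)$. Given $v$, worker $i$ holds a list $O_i$ of $H_i\le H$
observations from $\mathcal N(v,\kappa^2I_m/m)$, where the $H_i$ are deterministic and
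all observations are independent. A deterministic blackboard protocol produces a
transcript $\Pi$ that takes at most $2^{M}$ values. Each worker then makes at most $J$
guesses, as functions of $(\Pi,O_i)$. If
\[
H\le c_1\kappa^2,\qquad MH\le c_1m\kappa^2,\qquad \log(2nJ)\le c_1m,
\]
then the probability that some guess is within distance $1/4$ of $v$ is at most $1/50$.
\end{lemma}

\begin{proof}
Write $\PP_v$ and $\E_v$ for probability and expectation given $v$. In a blackboard
protocol, each event $\{\Pi=t\}$ is a rectangle $\bigcap_i\{O_i\in\mathcal A_i(t)\}$.
Put
\[
f_i(t|v)=\PP_v(O_i\in\mathcal A_i(t)),\qquad f(t|v)=\prod_if_i(t|v),\qquad
f(t)=\PP(\Pi=t).
\]
The laws $\PP_v$ are mutually absolutely continuous. After discarding null transcripts,
all these quantities are therefore positive. Given $(v,\Pi)$, the lists $O_i$ remain
independent.

\paragraph{Step 1: the board carries little information.}
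The score of $O_i$ is
\[
\mathsf s_i=\frac m{\kappa^2}\sum_{o\in O_i}(o-v)
\sim\mathcal N\Bigl(0,\frac{H_im}{\kappa^2}I_m\Bigr),
\]
and $\nabla_v\log f_i(\Pi|v)=\E_v[\mathsf s_i\mid\Pi]\eqqcolon\bar{\mathsf s}_i$. For
every vector $a$, Jensen's inequality gives
\[
e^{\langle a,\bar{\mathsf s}_i\rangle}
\le\frac{\exp\bigl(Hm\|a\|^2/(2\kappa^2)\bigr)}{f_i(\Pi|v)} .
\]
Optimizing over $a$ yields
$\|\bar{\mathsf s}_i\|^2\le(2Hm/\kappa^2)\log(1/f_i(\Pi|v))$. For $i\ne l$, conditional
independence gives
$\E_v\langle\bar{\mathsf s}_i,\bar{\mathsf s}_l\rangle
=\E_v\langle\mathsf s_i,\mathsf s_l\rangle=0$. The entropy of $\Pi$ is at most $M$, so
\[
\E_v\|\nabla_v\log f(\Pi|v)\|^2\le\frac{2Hm}{\kappa^2}\,\E_v\log\frac1{f(\Pi|v)}
\le\frac{2HmM}{\kappa^2}.
\]
The Gaussian logarithmic Sobolev inequality \cite{gross} states that, for smooth $g>0$
and $v\sim\mathcal N(0,I_m/m)$,
\[
\E\Bigl[g\log\frac{g}{\E g}\Bigr]\le\frac1{2m}\,\E\frac{\|\nabla g\|^2}{g}.
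\]
Apply it to $g=f(t|\cdot)$ and sum over $t$. With
$\Lambda\coloneqq\log(f(\Pi|v)/f(\Pi))$, this gives $\E\Lambda\le HM/\kappa^2\le c_1m$.
Since $\E e^{-\Lambda}=1$, the negative part of $\Lambda$ has mean at most $1$.
Consequently,
\begin{equation}\label{eq:Lambda}
\PP(\Lambda>m/12)\le12(c_1+1/m).
\end{equation}

\paragraph{Step 2: no worker knows much more than the board.}
Define
\[
\Lambda_i'=\log\frac{d\PP_v}{d\PP_0}(O_i),\qquad
\Lambda_i''=\log\frac{f_i(\Pi|0)}{f_i(\Pi|v)} .
\]
If $\|v\|\le2$, then $\E_ve^{\Lambda_i'}=\exp(H_im\|v\|^2/\kappa^2)\le e^{4c_1m}$. Also,
\[
\E_ve^{\Lambda_i''}=\sum_tf_i(t|0)\prod_{l\ne i}f_l(t|v)=1,
\]
because the summand is the law of the transcript when only worker $i$ has parameter $0$.

Consider the following reference law for $(v,\Pi,O_i)$. Draw $v$ and $\Pi$ independently
from their marginals, and draw $O_i$ from $\PP_0$ conditioned on $\mathcal A_i(\Pi)$. The
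true law has density $\exp(\Lambda+\Lambda_i'+\Lambda_i'')$ with respect to this one.
Under the reference law, the guesses of worker $i$ are independent of $v$, so by
\eqref{eq:ball} one of them succeeds with probability at most $Je^{-m/2}$. Hence the true
probability that worker $i$ succeeds while $\Lambda,\Lambda_i',\Lambda_i''\le m/12$ is at
most $Je^{-m/4}$.

The variable $\Lambda$ is the same for all workers, so \eqref{eq:Lambda} enters the union
bound only once. By Markov's inequality for $e^{\Lambda_i'}$ and $e^{\Lambda_i''}$, the
total success probability is at most
\[
12(c_1+1/m)+e^{-m/2}+n\bigl(e^{4c_1m}+1\bigr)e^{-m/12}+nJe^{-m/4}.
\]
Since $2nJ\le e^{c_1m}$, and in particular $m\ge(\log2)/c_1$, this is below $1/50$ when
$c_1$ is small enough.
\end{proof}

\subsection{A Chain of Estimation Problems}
Fix smooth, nonnegative, nonincreasing, compactly supported functions
$\gamma,\phi,\psi,\chi$ on $[0,\infty)$, each constant near $0$, such that
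\begin{align*}
&\gamma=1\text{ on }[0,\tfrac18],\quad\gamma=0\text{ on }[\tfrac14,\infty);
&&\phi'\le-2\text{ on }[\tfrac18,\tfrac14],\quad\phi=0\text{ on }[\tfrac12,\infty);\\
&\psi'\le-2\text{ on }[\tfrac18,2];
&&\chi=1\text{ on }[0,11],\quad\chi=0\text{ on }[22,\infty),\quad|\chi'|\le\tfrac2{11}.
\end{align*}
Let $\ell_h=(3/2)^h$. A \emph{block of height $h$} is a pair of functions $(G,E)$ on
$\R^m\times(\R^{m_0})^{2h}$, together with an ordered list of parameters. The function
$E$ signals that the block has been completed. We define blocks recursively, along with
a quadratic $N_h$ and a number $D_h$ that do not depend on the parameters.

A block of height $0$ has one parameter, a \emph{key} $v\in\R^m$. We set
\begin{equation}\label{eq:leaf}
G(y)=-\chi(\|y\|)\langle v,y\rangle-44,\quad E(y)=\gamma(\|y-v\|),\quad
N_0(y)=\tfrac12\|y\|^2,\quad D_0=88 .
\end{equation}

A block of height $h\ge1$ is built from two blocks $(G^0,E^0)$ and $(G^1,E^1)$ of height
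$h-1$, which share the same variable $x$, and two unit vectors $u_0,u_1\in\R^{m_0}$,
called \emph{flags}. Introduce new variables $z_0,z_1\in\R^{m_0}$. For $a\in\{0,1\}$, put
\[
s_a=\|z_a/\ell_h-u_a\|,\qquad \tilde G^a=G^a(x)-\ell_h\psi(s_a)E^a(x),
\]
and let $D_h'=D_{h-1}+\ell_h\psi(0)$. Define
\begin{gather}
G=(1-\gamma(s_0))\,\tilde G^0+\gamma(s_0)\,(\tilde G^1-D_h')-\ell_h\phi(s_0),
\qquad E=\gamma(s_1),\label{eq:rec}\\
N_h=N_{h-1}(x)+\frac{\|z_0\|^2+\|z_1\|^2}{2\ell_h},\qquad
D_h=2D_h'+\ell_h\phi(0).\notag
\end{gather}
The parameter list is that of block $0$, then $u_0$, then that of block $1$, then $u_1$.
Informally, completing block $0$ pulls $z_0$ toward $\ell_hu_0$, which switches the
objective to block $1$.

A block of height $h$ has $K=2^h$ keys $v_1,\dots,v_K$ and fewer than $3K$ parameters.
The \emph{zone} of a key $v$ is the set $\{\|y-v\|\le1/4\}$, and the zone of a flag $u_a$
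is $\{s_a\le1/2\}$. Zones are closed, and $E$ vanishes outside the zone of the last
parameter.

For $X=(X_1,\dots,X_K)\in(\R^m)^K$, let $G_X$ be obtained by replacing $v_j$ with $X_j$
in the inner product in \eqref{eq:leaf}. All the functions $E$ are left unchanged.

\begin{lemma}\label{lem:chain}
Let $\Phi=N_h+G$. There is an absolute $C_0\ge1$ such that (i)--(iii) hold whenever all
keys have norm at most $2$. Property (iv) holds for all keys.
\begin{enumerate}
\item[(i)] $\|\nabla^2\Phi\|\le C_0$ everywhere, and $\Phi(0)-\inf\Phi\le C_0K$.
\item[(ii)] Every point with $\|\nabla\Phi\|<1/8$ lies in the zone of the last parameter.
\item[(iii)] If $\E X_j=v_j$ for all $j$, then at every point $\E G_X=G$,
$\E\nabla G_X=\nabla G$, and $\|\nabla G_X-\nabla G\|_p\le C_0\max_j\|X_j-v_j\|_p$.
\item[(iv)] For each $j$ there is a smooth function $G_X^{[j]}$, determined by
$X_1,\dots,X_j$ and the parameters preceding $v_j$, that equals $G_X$ outside the zones
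of $v_j$ and of all later parameters.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $C$ denotes absolute constants.

(i) By induction, $-D_h\le G\le0$ and $-D_h'\le\tilde G^a\le0$. The recursion
$D_h\le2D_{h-1}+C(3/2)^h$ gives $D_h\le C2^h$. Since $N_h\ge0=N_h(0)$, the bound on the
gap follows.

Each of $\gamma(s_a)$, $\phi(s_a)$, $\psi(s_a)$ and $E^a$ is bounded by $C$, has gradient
of norm at most $C/\ell_h$, and has Hessian of norm at most $C/\ell_h^2$. These bounds do
not depend on the dimension, because the profiles are constant near $0$. Let $g_h$ and
$g_h'$ be the suprema of $\|\nabla G\|$ and $\|\nabla^2G\|$ over blocks of height $h$.
Then $g_0,g_0'\le C$. The first two terms of \eqref{eq:rec} form a convex combination, so
the product rule gives
\[
g_h\le g_{h-1}+C+\frac{C2^h}{\ell_h},\qquad
g_h'\le g_{h-1}'+\frac{C(1+g_{h-1})}{\ell_h}+\frac{C2^h}{\ell_h^2}.
\]
Hence $g_h\le C(4/3)^h$ and $g_h'\le g_{h-1}'+C(8/9)^h$, so $g_h'$ is bounded. Finally,
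$\|\nabla^2N_h\|\le1$.

(ii) We prove a stronger statement by induction on $h$: for every $t\ge0$, if
$\Psi=N_h+G-tE$ has $\|\nabla\Psi\|<1/8$ at a point, then $E=1$ there.

Let $h=0$. If $\|y\|\ge11$, then $\nabla E=0$ and $\|\nabla G\|\le10$, so
$\|\nabla\Psi\|\ge1$. If $\|y\|<11$, then $\nabla\Psi$ is $y-v$ times a factor that is at
least $1$. Thus $\|y-v\|<1/8$ and $E=1$.

Let $h\ge1$. When $s_a>0$, let $\partial_a$ be the derivative in $z_a$ along the unit
vector $(z_a/\ell_h-u_a)/s_a$. Then $\partial_as_a=1/\ell_h$ and
$\partial_aN_h\ge s_a-1$. Since $\gamma'\le0$ and $\tilde G^1-D_h'\le\tilde G^0$,
\begin{align}
\partial_0\Psi&\ge s_0-1+|\phi'(s_0)|+(1-\gamma(s_0))\,|\psi'(s_0)|\,E^0(x),\label{eq:d0}\\
\partial_1\Psi&\ge s_1-1+\gamma(s_0)\,|\psi'(s_1)|\,E^1(x).\label{eq:d1}
\end{align}
Note that $s-1+|\psi'(s)|\ge1$ for all $s\ge1/8$. There are three cases.
\begin{itemize}
\item If $s_0\in[1/8,1/4]$, then \eqref{eq:d0} gives $\partial_0\Psi\ge1$, which is
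impossible.
\item If $s_0>1/4$, then $\nabla_x\Psi=\nabla_x(N_{h-1}+G^0-\ell_h\psi(s_0)E^0)$, so
$E^0(x)=1$ by induction. Again \eqref{eq:d0} gives $\partial_0\Psi\ge1$, which is
impossible.
\item If $s_0<1/8$, then $\nabla_x\Psi=\nabla_x(N_{h-1}+G^1-\ell_h\psi(s_1)E^1)$, so
$E^1(x)=1$ by induction. Now \eqref{eq:d1} forces $s_1<1/8$, and hence $E=1$.
\end{itemize}

(iii) Unrolling \eqref{eq:rec} gives
\[
G_X-G=-\sum_{j=1}^K\omega_j\,\chi(\|y\|)\langle X_j-v_j,y\rangle,
\]
where $\omega_j$ is the product of the factors $\gamma(s_0)$ or $1-\gamma(s_0)$ along the
path to key $j$. This is linear in the $X_j-v_j$, which proves unbiasedness. By
induction, $\omega_j\ge0$, $\sum_j\omega_j=1$, and
$\sum_j\|\nabla\omega_j\|\le\sum_{h'\le h}C/\ell_{h'}\le C$. Moreover,
\[
\|\nabla G_X-\nabla G\|\le\sum_j\bigl(5\omega_j+22\|\nabla\omega_j\|\bigr)\|X_j-v_j\|.
\]
Minkowski's inequality gives the claim.

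(iv) At height $0$, take $G_X^{[1]}=G_X$. At height $h\ge1$, consider a point outside the
stated zones. If $v_j$ belongs to block $0$, then $\gamma(s_0)=\phi(s_0)=E^0=0$ at this
point. Hence $G_X=G_X^0$, and we use the truncation of block $0$. If $v_j$ belongs to
block $1$, then $E^1=0$, so we may replace $\tilde G^1$ in \eqref{eq:rec} by the
truncation of block $1$. The remaining terms involve only block $0$ and $u_0$, which
precede $v_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Below, $C'$ denotes absolute constants. The constant $C$ of the theorem is chosen large
in terms of these and of $p$.

\paragraph{Step 1: the random instance.}
Let $K=2^h$ be the largest power of two not exceeding $T_\rho/(80C_0)^2$. Set
$m=\lceil\rho/2\rceil$ and $m_0=\lceil C'\log(nbT_\rho)\rceil$. The assumption on $\rho$
ensures $m_0\le m$ and $m+2hm_0\le\rho$. Draw all parameters independently, the keys from
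$\mathcal N(0,I_m/m)$ and the flags uniformly from the unit sphere.

A sample is a tuple $X=(X_1,\dots,X_K)$ with
\[
X_j=\frac{\iota_j}{\alpha}(v_j+\kappa\zeta_j),\qquad
\iota_j\sim\mathrm{Bernoulli}(\alpha),\quad\zeta_j\sim\mathcal N(0,I_m/m),
\]
where all $\iota_j$ and $\zeta_j$ are independent. In Step~4 we choose $\alpha\in(0,1]$
and $\kappa\ge1$ satisfying
\begin{equation}\label{eq:kappa}
\kappa\,\alpha^{-1/q}=\frac{\sigma}{400C_0\epsilon}.
\end{equation}
For a fixed key with $\|v_j\|\le2$, we have
$\|X_j-v_j\|_p\le\alpha^{-1/q}(2+\kappa)+2\le5\kappa\alpha^{-1/q}$.

Let the columns of $U$ be orthonormal eigenvectors for the $m+2hm_0$ largest eigenvalues
of $\LL$, and define
\[
f(x,X)=\frac{(80\epsilon)^2C_0}{L_\rho}\,(N_h+G_X)
\Bigl(\frac{L_\rho}{80\epsilon C_0}\,U^\top(x-x_0)\Bigr).
\]
Call the instance \emph{valid} if all keys have norm at most $2$. By \eqref{eq:ball}, this
has probability at least $0.95$. On a valid instance, Lemma~\ref{lem:chain} gives
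$\nabla F=80\epsilon\,U\nabla\Phi$ and $\pm\nabla^2F\preceq L_\rho UU^\top\preceq\LL$.
The gap is at most $(80\epsilon C_0)^2K/L_\rho\le\Delta$, and by \eqref{eq:kappa} the
noise has $L^p$ norm at most $\sigma$. Valid instances therefore belong to the class.
From now on we work in the coordinates of $\Phi$.

Modify the protocol so that it stops and outputs $x_0$ when it is about to exceed
$10\mathcal C$ bits. Add a final step in which worker~1 queries its output. The modified
protocol makes at most $R\coloneqq\lfloor bT_\rho\rfloor+1$ steps. On a valid instance,
Markov's inequality shows that with probability at least $0.8$ it is not stopped and has
$\|\nabla F(\hat x)\|<10\epsilon$. By Lemma~\ref{lem:chain}(ii),
\begin{equation}\label{eq:success}
\PP(\text{some query lies in the zone of the last parameter})\ge0.76 .
\end{equation}
Let $J=\lceil8R/K\rceil\le C'b$, and let $M\ge1$ be an integer chosen in Step~4. We
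assume $\mathcal C\le KM/80$ and derive a contradiction with \eqref{eq:success}.

\paragraph{Step 2: a simulated run.}
Run the protocol with the same seeds and samples, but in phases $j=1,\dots,K$. In phase
$j$, answer queries with $\nabla(N_h+G_X^{[j]})$. The phase ends \emph{normally} as soon
as it contains $J$ steps or $M$ bits. It ends \emph{early} if, before that, a step is
about to be made in which some worker queries the zone of $v_j$. That step is then passed
on to the next phase. The simulation stops when the protocol halts or phase $K$ ends.

Let $\mathcal E_1$ be the event that all $K$ phases end. Let $\mathcal E_2$ be the event
that, for some $j$, a query answered in phase $j$ lies in the zone of a parameter later
than $v_j$. Outside $\mathcal E_1\cup\mathcal E_2$, the simulation answers every step, and
every answered query avoids the zones of the current key and of all later parameters.
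Zones are closed, so Lemma~\ref{lem:chain}(iv) shows that the simulated and true runs
then coincide. No query lies in the last zone in that case. Thus \eqref{eq:success}
implies
\begin{equation}\label{eq:contr}
\PP(\mathcal E_1)+\PP(\mathcal E_2)\ge0.76 .
\end{equation}

The simulation up to the end of phase $j$ is independent of the parameters after $v_j$.
By \eqref{eq:ball}, a fixed point lies in the zone of a random key with probability at
most $e^{-m/2}$. For a flag $u$, the condition $\|z-u\|\le1/2$ implies
$\langle u,z/\|z\|\rangle\ge\sqrt3/2$. The spherical cap bound
$\PP(\langle u,a\rangle\ge t)\le e^{-m_0t^2/2}$, valid for unit vectors $a$, shows that
this has probability at most $e^{-3m_0/8}$. Each step is answered in at most one phase,
so the choice of $m_0$ gives
\[
\PP(\mathcal E_2)\le3KnR\,e^{-3m_0/8}\le1/20 .
\]

\paragraph{Step 3: counting phases.}
At most $R/J+10\mathcal C/M\le K/4$ phases end normally. Step~4 shows that each phase ends
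early with probability at most $1/20$. On $\mathcal E_1$, at least $3K/4$ phases end
early, so Markov's inequality gives $\PP(\mathcal E_1)\le1/15$. This contradicts
\eqref{eq:contr}. We conclude that
\begin{equation}\label{eq:final}
\mathcal C>KM/80\ge T_\rho M/C' .
\end{equation}

\paragraph{Step 4: phases rarely end early.}
Fix $j$. Condition on all seeds, on the parameters preceding $v_j$, and on the components
$X_1,\dots,X_{j-1}$ of every sample. This determines whether phase $j$ starts and the
state in which it starts. The key $v_j$ and all copies of $(\iota_j,\zeta_j)$ keep their
original joint law.

Let the phase run to its normal end, or until the protocol halts, ignoring the rule for
ending early. It is then a deterministic blackboard protocol with at most $M$ bits. The
input of a worker consists of the copies of $X_j$ in its next $J$ samples, and its queries
are at most $J$ guesses. The phase ends early only if some guess is within $1/4$ of $v_j$.

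Call a sample a \emph{hit} if $\iota_j=1$. Conditionally on the positions of the hits, we
are in the setting of Lemma~\ref{lem:guess}, with one Gaussian observation per hit. The
condition $\log(2nJ)\le c_1m$ follows from the assumption on $\rho$. It remains to choose
$\alpha$, $\kappa$ and $M$.

\smallskip
\noindent\textbf{Part (a).}
Let $\lambda_*=\min\{b,\log(en)\}$ and $\alpha=\lambda_*/b$, and define $\kappa$ by
\eqref{eq:kappa}. Then
\[
\frac{\kappa^2}{\lambda_*}=\frac{\nu_*^2}{(400C_0\epsilon)^2}.
\]
Put $H=\min\{J,\lceil2J\alpha+\log(100n)\rceil\}$, so that $1\le H\le C'\lambda_*$. A
$\mathrm{Bin}(J,\alpha)$ variable exceeds $t$ with probability at most $e^{2J\alpha-t}$.
Hence, with probability at least $0.99$, no worker has more than $H$ hits. The hypothesis
$\nu_*\ge C\epsilon$ gives $H\le c_1\kappa^2$, and in particular $\kappa\ge1$. Choose
\[
M=\lfloor c_1m\kappa^2/H\rfloor\ge\frac{\rho\,\nu_*^2}{C'\epsilon^2}.
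\]
By Lemma~\ref{lem:guess}, the phase ends early with probability at most $0.01+0.02$.
Inequality \eqref{eq:final} proves (a).

\smallskip
\noindent\textbf{Part (b).}
Let $\kappa=c_1^{-1/2}$ and define $\alpha$ by \eqref{eq:kappa}, so that
$\alpha=(400C_0\kappa)^q/S$. The hypothesis $S\ge Cb\sqrt n$ gives
$J\alpha\le1/(100\sqrt n)$. The probability that some worker has two hits is at most
$n(J\alpha)^2\le0.01$. Choose
\[
M=\lfloor1/(100J\alpha)\rfloor=\Omega(S/b).
\]
Consider the run of the phase in which there are no hits. At most $M$ workers write in
it. With probability at least $1-MJ\alpha\ge0.99$, none of these workers has a hit. In
that case, induction over the bits shows that the transcript is exactly that of the run
without hits. Lemma~\ref{lem:guess} then applies with $H=1$ and a single transcript. The
phase ends early with probability at most $0.04$, and \eqref{eq:final} proves (b).

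\smallskip
\noindent\textbf{Part (c).}
Keep $\kappa$ and $\alpha$ from part (b), and choose
\[
M=\lfloor m/(100J\alpha)\rfloor=\Omega(\rho S/b).
\]
In a fixed-length protocol, the number of bits that each worker writes in the phase does
not depend on the hits. The workers with a hit therefore write at most
$MJ\alpha\le m/100$ bits in expectation, and at most $m$ bits with probability at least
$0.99$. Every other bit is determined by the earlier contents of the board. In that case
there are at most $2^m$ transcripts, and Lemma~\ref{lem:guess} applies with $H=1$. The
phase again ends early with probability at most $0.04$, and \eqref{eq:final} proves (c).
\qed

\end{document}
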